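# Recurrence and Learning Under Social Influence

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tahbaz-Salehi, Sandroni, and Jadbabaie proved that finitely many agents who average their Bayesian posteriors with their neighbors' beliefs eventually forecast correctly, provided that the network is strongly connected, self-confidences are positive, and some agent gives the true state positive prior probability. We keep these hypotheses and their signal model (finitely many states and signals, positive likelihoods, independence over time), allow countably many agents, and determine exactly which networks support the conclusion. Forecasts become correct almost surely for all such signal structures and priors if and only if the influence matrix is positive recurrent. They become correct in probability for all of them if and only if it is recurrent. An agent's expected cumulative squared forecast error over $T$ periods is $O(T/G(T))$, where $G$ is her truncated Green function, and in every network some signal structure attains this order. We also give an exact criterion for convergence in probability when information is uniformly available near a set of agents whose self-confidences are bounded below. On an equally weighted Cayley graph with information uniformly available everywhere, this criterion is amenability.**

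## I. Introduction

People revise their opinions in response to their own experience and to the views of a few acquaintances. Those acquaintances have acquaintances of their own, so the population that indirectly affects one person can be enormous. A convergence theorem for a fixed finite society may then describe only the very distant future. To understand shorter horizons, one needs results that survive as the population grows without bound.

We study this question in the model of Tahbaz-Salehi, Sandroni, and Jadbabaie [1]. Their main theorem says that in a finite, strongly connected network with positive self-confidences, a single agent with positive prior on the true state suffices for all forecasts to become correct almost surely. The proof uses a submartingale, namely a weighted sum over all agents of the log-belief in the true state. In an infinite society summable weights of the required kind need not exist. Even when they do, the sum can equal $-\infty$ at every date.

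Our main result removes the assumption of a finite population. Regard the influence weights as the transition probabilities of a random walk. Under the remaining hypotheses of [1], almost sure convergence holds for all signal structures and priors exactly when this walk is *positive recurrent*, as it is in every finite network. Convergence in probability holds for all of them exactly when the walk is *recurrent*. With equal nearest-neighbor weights, the theorem of [1] therefore survives in probability on $\mathbb Z$ and $\mathbb Z^2$, though not almost surely, and it fails on $\mathbb Z^3$.

We also find the sharp order of the cumulative squared forecast error in every network. This is informative for finite societies too. On rings and square tori of $n$ agents the orders are $\min\{\sqrt T,n\}$ and $\min\{T/\log T,n\}$, with constants independent of $n$ when the agent's surroundings are held fixed and identify the state. A second theorem says exactly when uniformly available information compensates for transience.

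The theorem of [1] has been strengthened in several directions. The closest results are [2] and [3], which show that the agents forecast any finite number of periods correctly and learn the state whenever it is collectively identified. Exponential rates for linear averaging are studied in [4], [5], random time-varying networks in [6], and more general aggregation rules in [7], [8]. Network-independent asymptotic rates for a log-linear rule appear in [9]. To our knowledge, these works all assume finitely many agents, and the characterizations given here are new. Infinite societies have been studied under other behavioral rules: agents observe neighbors' actions and outcomes in [10], act strategically in [11], and average a single initial signal in [12].

Our method is to show that a negative power mean of the belief in the truth dominates a deterministic equation of Fisher–KPP type. The analysis of that equation draws on known ideas. The growth of an arbitrarily small initial mass is the hair-trigger effect [13], which can fail on trees [14]. Criteria in terms of superharmonic functions, finite "seeds," and amenability are familiar for branching Markov chains [15]–[17], and Section V adapts them. The path expansion, and the fact that any positive reward localizes a recurrent walk, are standard for pinning models [18]. The new ingredients are the reduction of belief dynamics to such an equation (Lemmas 1 and 2) and the matching counterexamples.

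Section II sets out the model, and Section III defines the modes of learning. Section IV proves the main theorem. Section V treats widely available information, and Section VI concludes.

## II. The Model

### A. Agents and Observations

The set of agents $\mathcal N$ is finite or countably infinite. The set of states $\Theta$ is finite, and $\theta^*$ is the true state. In each period $t\ge1$, agent $i$ observes a signal $s^i_t$ in a finite set $S_i$. Her *signal structure* consists of distributions $\ell_i(\cdot|\theta)$ on $S_i$ with
$$\lambda_i:=\min_{s,\theta}\ell_i(s|\theta)>0.$$
We write $\ell_i^*=\ell_i(\cdot|\theta^*)$.

The signal profiles $(s_t^i)_{i\in\mathcal N}$ are independent and identically distributed over time, with marginals $\ell_i^*$. Signals within a period may be arbitrarily dependent. Expectation under this true law is denoted by $\mathbb E$, and $\mathbb E_t$ denotes expectation given all signals up to time $t$.

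Agent $i$ has a deterministic prior $\mu_{i,0}$ on $\Theta$. An *environment* is a specification of all these objects in which $\mu_{j,0}(\theta^*)>0$ for at least one agent $j$.

### B. Social Structure

A *network* is a stochastic matrix $A=(a_{ij})_{i,j\in\mathcal N}$ that is irreducible (strongly connected) and has positive self-confidences $a_{ii}>0$. The entry $a_{ij}$ is the weight that $i$ puts on $j$. We assume no symmetry, no bound on degrees, and no uniform lower bound on the weights.

The *truncated Green function* of agent $i$ is
$$G_i(T)=\sum_{t=0}^{T-1}(A^t)_{ii}\in[1,T],\qquad T\ge1.$$
The network is *recurrent* if the random walk with transition matrix $A$ returns to its starting point almost surely, and *transient* otherwise. It is *positive recurrent* if the mean return time is finite. These properties do not depend on the starting point. Recurrence is equivalent to $G_i(T)\to\infty$, and $G_i(T)/T$ converges to the reciprocal of the mean return time to $i$; see [19].

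A *route* of length $k\ge 0$ from $i_0$ to $i_k$ is a sequence $\gamma=(i_0,\dots,i_k)$ whose weight $a(\gamma)=\prod_{r=1}^k a_{i_ri_{r-1}}$ is positive. It *pauses* at step $r$ if $i_r=i_{r-1}$. Routes follow the flow of information, so $(A^k)_{ij}$ is the total weight of the routes of length $k$ from $j$ to $i$.

Inequalities and products of vectors are understood entrywise. The indicator of a set $I$ is $\mathbf 1_I$, and $\mathbf 1_i=\mathbf 1_{\{i\}}$.

### C. Belief Updates Under Social Influence

Agent $i$'s forecast is $m_{i,t}(s)=\sum_\theta \ell_i(s|\theta)\mu_{i,t}(\theta)$. Beliefs follow the rule of [1]:
$$\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i(s^i_{t+1}|\theta)}{m_{i,t}(s^i_{t+1})}+\sum_{j\ne i}a_{ij}\mu_{j,t}(\theta).\tag{1}$$
In particular, if $\gamma$ is a route of length $d$ from $i$ to $j$ without pauses, then
$$\mu_{j,t+d}(\theta)\ge a(\gamma)\,\mu_{i,t}(\theta).\tag{2}$$

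Let $\Theta^*$ be the set of states $\theta$ such that $\ell_i(\cdot|\theta)=\ell_i^*$ for all $i$. We assume $\Theta^*\neq\Theta$, since otherwise every forecast is always correct. Put
$$x_{i,t}=\mu_{i,t}(\Theta^*),\qquad R_{i,t+1}=\frac{\ell_i^*(s^i_{t+1})}{m_{i,t}(s^i_{t+1})}\in[\lambda_i,1/\lambda_i].$$
Summing (1) over $\Theta^*$ gives
$$x_{i,t+1}=a_{ii}R_{i,t+1}x_{i,t}+\sum_{j\ne i}a_{ij}x_{j,t}.\tag{3}$$
For a route $\gamma$, let $R_t(\gamma)$ be the product of $R_{i_r,t+r}$ over the steps $r$ at which $\gamma$ pauses. Iterating (3) yields
$$x_{i,t+k}=\sum_{\gamma=(i_0,\dots,i_k):\ i_k=i}a(\gamma)R_t(\gamma)\,x_{i_0,t}.\tag{4}$$

## III. Social Learning

We measure the forecast error by the squared Euclidean distance $e_{i,t}=\|m_{i,t}-\ell_i^*\|^2$. Two probability vectors are at distance at most $\sqrt2$, so
$$e_{i,t}\le 2(1-x_{i,t})^2\le2.\tag{5}$$

*Definition 1:* The forecasts of agent $i$ are *eventually correct*, almost surely or in probability, if $e_{i,t}\to0$ in that sense. They are *correct on average* if $T^{-1}\sum_{t<T}e_{i,t}\to0$ almost surely.

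The almost sure notion is the one used in [1]. Correctness on average corresponds to the almost weak merging of [20].

*Definition 2:* Agent $i$ *learns*, almost surely or in probability, if $x_{i,t}\to1$ in that sense.

By (5), learning implies eventually correct forecasts in the same sense. When $\Theta^*=\{\theta^*\}$, it means that beliefs concentrate on the true state.

We measure the power of agent $j$ to refute a state $\theta$ by
$$\kappa_j(\theta)=\tfrac1{32}\,\lambda_j\,a_{jj}^2\,\|\ell_j(\cdot|\theta)-\ell_j^*\|^4\le a_{jj}^2 .$$

*Definition 3:* An environment is *uniformly informative on* $I\subseteq\mathcal N$ if there are an integer $r\ge0$ and $\delta>0$ with the following property. For every $i\in I$ and $\theta\notin\Theta^*$, some agent $j$ has $\kappa_j(\theta)\ge\delta$, and there are routes from $i$ to $j$ and from $j$ to $i$, each of length at most $r$ and weight at least $\delta$.

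No single agent is required to identify the state. Since $\Theta$ is finite and $A$ is irreducible, every environment is uniformly informative on every finite set.

## IV. Convergence Analysis in Strongly Connected Networks

The main theorem rests on two lemmas. The first shows that an agent who gives weight to a state she can refute cannot forecast accurately in two consecutive periods, whatever her neighbors believe. The idea of comparing consecutive forecasts comes from [2], [3]. We need a quantitative form that involves only one agent.

*Lemma 1:* For every $j$, $t$, and $\theta$:

(a) $\mathbb E_t[R_{j,t+1}^{-1/2}]\le1-e_{j,t}/8$ and $\mathbb E_t[\log R_{j,t+1}]\ge e_{j,t}$.

(b) $e_{j,t}+\mathbb E_t[e_{j,t+1}]\ge8\kappa_j(\theta)\mu_{j,t}(\theta)^2$.

(c) $\mathbb E_t[(R_{j,t+1}R_{j,t+2})^{-1/2}]\le1-\kappa_j(\theta)\mu_{j,t}(\theta)^2$.

*Proof:* Drop the index $j$, and write $a=a_{jj}$, $\mu=\mu_{j,t}$, $m=m_{j,t}$, and $e=e_{j,t}$. We have
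$$\mathbb E_t[R_{t+1}^{-1/2}]=\sum_s\sqrt{\ell^*(s)m(s)}=1-\frac12\sum_s\Big(\sqrt{\ell^*(s)}-\sqrt{m(s)}\Big)^2\le1-\frac e8 .$$
Pinsker's inequality gives $\mathbb E_t[\log R_{t+1}]\ge\frac12\|m-\ell^*\|_1^2$. This is at least $e$, because a vector $d$ with zero sum satisfies $\|d\|_\infty\le\frac12\|d\|_1$. This proves (a).

Let $\Sigma$ be the covariance matrix of the vector $\ell(\cdot|\vartheta)$ when $\vartheta$ has law $\mu$. Given the past, the forecast at time $t+1$ depends only on the agent's own new signal $s$. Call it $m^s$, and put $e^s=\|m^s-\ell^*\|^2$. By (1),
$$m^s=\bar m+a\,\frac{\Sigma(s,\cdot)}{m(s)},$$
where $\bar m$ does not depend on $s$. The columns of $\Sigma$ sum to zero, so $\bar m=\sum_s m(s)m^s$. A mean minimizes mean squared distance, and hence
$$\sum_s e^s\ge\sum_s m(s)\|m^s-\bar m\|^2\ge a^2\sum_s\frac{\Sigma(s,s)^2}{m(s)}\ge a^2(\operatorname{tr}\Sigma)^2 .$$
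The last step is the Cauchy–Schwarz inequality. Next,
$$\mu(\theta)\|\ell(\cdot|\theta)-\ell^*\|^2\le\sum_\vartheta\mu(\vartheta)\|\ell(\cdot|\vartheta)-\ell^*\|^2=\operatorname{tr}\Sigma+e .$$
Since $e\le2$, the square of the right side is at most $2(\operatorname{tr}\Sigma)^2+4e\le4a^{-2}(e+\sum_se^s)$. Therefore
$$\lambda\Big(e+\sum_se^s\Big)\ge8\kappa(\theta)\mu(\theta)^2.\tag{6}$$
Part (b) follows because $\mathbb E_t[e_{t+1}]=\sum_s\ell^*(s)e^s\ge\lambda\sum_se^s$. Finally, using (a) at times $t+1$ and $t$,
$$\mathbb E_t[(R_{t+1}R_{t+2})^{-1/2}]\le\sum_s\sqrt{\ell^*(s)m(s)}\Big(1-\frac{e^s}8\Big)\le1-\frac e8-\frac\lambda8\sum_se^s .$$
Together with (6), this proves (c). ■

For a bounded random variable $X\ge0$, define
$$M(X)=\big(\mathbb E[X^{-1/2}]\big)^{-2},$$
with $M(X)=0$ if the expectation is infinite. This functional is monotone and positively homogeneous, and $M(X)\le\mathbb E X$ by Jensen's inequality. It also satisfies the reverse Minkowski inequality
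$$M\Big(\sum_kX_k\Big)\ge\sum_kM(X_k).\tag{7}$$
For a finite sum, discard the terms with $M(X_k)=0$ and apply the convexity of $u^{-1/2}$ to the variables $X_k/M(X_k)$, with weights proportional to $M(X_k)$. Bounded countable sums follow by monotonicity.

Set
$$z_{i,t}=M(x_{i,t})\in[0,1],\qquad \phi(u)=u(1-u)^2 .$$
The second lemma replaces the random dynamics by deterministic inequalities for the vector $z_t$.

*Lemma 2:* (a) For all $i$ and $t$,
$$z_{i,t+1}\ge(Az_t)_i+\tfrac14a_{ii}\,z_{i,t}^{3/2}\,\mathbb E[e_{i,t}].\tag{8}$$
In particular $z_t\ge A^tx_0$, so each $z_{i,t}$ is positive for all large $t$.

(b) Suppose that the environment is uniformly informative on a nonempty set $I$, and that $\alpha:=\inf_{i\in I}a_{ii}>0$. With $r,\delta$ as in Definition 3, put
$$K=2r+2,\qquad P=A^K,\qquad c=\frac{\delta^6\alpha^K}{2|\Theta|^2}.$$
Then $c\le P_{ii}$ for $i\in I$, and
$$z_{t+K}\ge Pz_t+c\,\mathbf 1_I\,\phi(z_t)\qquad\text{for all }t\ge0.\tag{9}$$
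Moreover, $u\mapsto P_{ii}u+c\phi(u)$ is nondecreasing on $[0,1]$ for each $i\in I$.

*Proof:* Write $x=x_{i,t}$ and $z=z_{i,t}$.

(a) If $z>0$, Lemma 1(a) and $x^{-1/2}\ge1$ give
$$\mathbb E[(R_{i,t+1}x)^{-1/2}]\le z^{-1/2}\big(1-\tfrac18\sqrt z\,\mathbb E[e_{i,t}]\big).$$
Since $(1-u)^{-2}\ge1+2u$ on $[0,1)$, we get $M(R_{i,t+1}x)\ge z+\frac14z^{3/2}\mathbb E[e_{i,t}]$. This also holds when $z=0$. Now apply (7) to (3).

(b) The factors of $R_t(\gamma)$ belong to distinct periods. Successive conditioning and Lemma 1(a) therefore give $\mathbb E_t[R_t(\gamma)^{-1/2}]\le1$ for every route, and so
$$M\big(R_t(\gamma)x_{i_0,t}\big)\ge z_{i_0,t}.\tag{10}$$
Applying (7) to (4) gives $z_{t+K}\ge Pz_t$. It remains to improve (10) for one route when $i\in I$ and $z>0$.

Define a new probability measure by $\tilde{\mathbb E}[Y]=\sqrt z\,\mathbb E[x^{-1/2}Y]$. Then
$$\tilde{\mathbb E}[1-x]\ge\tilde{\mathbb E}[1-\sqrt x]=1-\sqrt z\ge\frac{1-z}2 .$$
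Hence some $\theta\notin\Theta^*$ has $\tilde{\mathbb E}[\mu_{i,t}(\theta)]\ge(1-z)/(2|\Theta|)$. By Jensen's inequality,
$$\tilde{\mathbb E}[\mu_{i,t}(\theta)^2]\ge\frac{(1-z)^2}{4|\Theta|^2}.\tag{11}$$

Take the agent $j$ and the two routes that Definition 3 provides for $(i,\theta)$. Delete their pauses, which cannot reduce their weights. Let $\gamma$ travel from $i$ to $j$, say in $d$ steps, pause twice at $j$, return to $i$, and pause at $i$ until its length is $K$. Since $a_{jj}^2\ge\kappa_j(\theta)\ge\delta$,
$$P_{ii}\ge a(\gamma)\ge\delta^3\alpha^K\ge c .$$
Apply Lemma 1(a) to the final pauses, Lemma 1(c) to the two pauses at $j$, and then (2). This gives
$$\mathbb E_t[R_t(\gamma)^{-1/2}]\le1-\delta\,\mathbb E_t[\mu_{j,t+d}(\theta)^2]\le1-\delta^3\mu_{i,t}(\theta)^2 .$$
By (11),
$$M(R_t(\gamma)x)\ge z\big(1-\delta^3\tilde{\mathbb E}[\mu_{i,t}(\theta)^2]\big)^{-2}\ge z+\frac{\delta^3}{2|\Theta|^2}\phi(z).$$
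Using this for $\gamma$ and (10) for all other routes proves (9). The final assertion follows from $\phi'\ge-1/3$ and $c\le P_{ii}$. ■

We can now state the main result.

*Theorem 1:* Let $A$ be a strongly connected network with positive self-confidences on a finite or countable set of agents. Environments are as in Section II-A, so some agent has a positive prior on $\theta^*$.

(a) All forecasts are eventually correct almost surely in every environment if and only if $A$ is positive recurrent. In that case, all agents also learn almost surely.

(b) All forecasts are eventually correct in probability in every environment if and only if $A$ is recurrent. In that case, all agents also learn in probability. Recurrence is likewise necessary and sufficient for all forecasts to be correct on average in every environment.

(c) For every environment and agent $i$, there is $C<\infty$ such that for all $T\ge1$,
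$$\sum_{t<T}\mathbb E[e_{i,t}]\le C\,\frac{T}{G_i(T)},\qquad \mathbb E[1-x_{i,T}]\le\frac{C}{\sqrt{G_i(T)}}.\tag{12}$$
The first order is sharp. For every $i$, there is an environment in which
$$\sum_{t<T}\mathbb E[e_{i,t}]\ge\frac{a_{ii}^2}{128}\,\frac{T}{G_i(T)}\qquad\text{for all }T\ge1.\tag{13}$$

Every finite network is positive recurrent. Part (a) therefore contains Theorem 1 of [1] and the almost sure learning theorems of [2], [3].

Recurrence matters because $G_i(T)$ measures how much of agent $i$'s past opinion comes back to her. In a transient network, the effect of her evidence drifts away, while opinions that have never met that evidence keep arriving. In a recurrent network that is not positive recurrent, this inflow tends to zero but has infinite total mass. Occasional runs of misleading signals can then amplify it into large errors. One example exhibits both effects and supplies all the negative assertions of the theorem.

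*Example 1:* Fix any network and any agent $i$. Put
$$a=a_{ii},\qquad q=a^2/32,\qquad u_t=(A^t)_{ii}.$$
Let $\Theta=\{\theta^*,\theta'\}$, and give every agent the uniform prior. All agents other than $i$ have uninformative signals. Agent $i$ has signals in $\{0,1\}$, with $\ell_i(1|\theta^*)=q$ and $\ell_i(1|\theta')=1-q$.

Write $y_t=\mu_{i,t}(\theta')$. Then $e_{i,t}=2(1-2q)^2y_t^2$, so $y_t^2\le e_{i,t}\le2y_t^2$. Equation (3) becomes $x_{t+1}=Ax_t+\xi_{t+1}\mathbf 1_i$, where $\xi_{t+1}=a(1-y_t)(R_{i,t+1}-1)$. We have $m_{i,t}\ge q$ and
$$\mathbb E_t[R_{i,t+1}-1]=\sum_s\frac{(\ell_i^*(s)-m_{i,t}(s))^2}{m_{i,t}(s)}.\tag{14}$$
Consequently,
$$|\xi_{t+1}|\le y_t/q,\qquad 0\le\mathbb E_t[\xi_{t+1}]\le e_{i,t}/q.\tag{15}$$
Solving the recursion gives $\frac12-y_t=\sum_{k=1}^tu_{t-k}\xi_k$. With $\Xi_n=\xi_1+\dots+\xi_n$ and $\Xi_0=0$, it follows that
$$\sum_{t<T}\Big(\frac12-y_t\Big)=\sum_{k<T}u_k\,\Xi_{T-1-k}.\tag{16}$$

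*The bound (13) holds.* Let $E_T=\sum_{t<T}\mathbb E[e_{i,t}]$. The Cauchy–Schwarz inequality gives $\sum_{t<T}\mathbb E[y_t]\le\sqrt{TE_T}$. Taking expectations in (16) and using (15),
$$\frac T2\le\sqrt{TE_T}+\frac{G_i(T)E_T}{q}.$$
Thus $E_T\ge T/16$ or $E_T\ge qT/(4G_i(T))$. The first inequality implies the second, which is (13).

*If $A$ is not positive recurrent, then almost surely $y_t>q$ infinitely often.* Suppose that $y_t\le q$. With probability $q$ the next signal is $1$. Since $m_{i,t}(1)\le2q$, we then have $y_{t+1}\ge ay_t/(4q)$. Hence
$$\mathbb E_t[y_{t+1}^2]\ge\frac{a^2}{16q}\,y_t^2=2y_t^2\qquad\text{on }\{y_t\le q\}.$$
Fix $n$, and let $\tau=\inf\{t\ge n:y_t>q\}$. For $t\ge n$,
$$\mathbb E\big[y^2_{(t+1)\wedge\tau}-y^2_{t\wedge\tau}\big]\ge\mathbb E\big[y_t^2\,\mathbf 1_{\{t<\tau\}}\big].$$
Summing gives $\mathbb E\sum_{n\le t<\tau}y_t^2\le1$. Taking a union over $n$, we see that $\sum_ty_t^2<\infty$ almost surely on the event $D=\{y_t\le q\text{ for all large }t\}$.

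By (15), the conditional means and conditional variances of the $\xi_t$ are summable on $D$. A square-integrable martingale converges almost surely on the event where the conditional variances of its increments are summable [19]. So $\Xi_n$ is almost surely bounded on $D$. There, the right side of (16) is $O(G_i(T))=o(T)$, while the left side is at least $(\frac12-q)T-O(1)$. Thus $D$ has probability zero.

*Proof of Theorem 1:* Fix an environment and an agent $i$, and write $a=a_{ii}$ and $u_t=(A^t)_{ii}$. If $A$ is transient, then $G_i$ is bounded and (12) is immediate. Steps 1–3 prove (12) when $A$ is recurrent.

Apply Lemma 2(b) with $I=\{i\}$, and let $H_n=\sum_{k<n}(P^k)_{ii}$. For $k\ge1$ and $(k-1)K<t\le kK$ we have $u_{kK}\ge a^Ku_t$. Therefore
$$G_i\big((n-1)K+1\big)\le Ka^{-K}H_n\qquad(n\ge1).\tag{17}$$
In particular, $i$ is a recurrent state of $P$.

*Step 1: The belief in the truth stays bounded away from zero.* Let $f_k$ be the probability that the $P$-walk from $i$ first returns at step $k$. Choose $L$ such that
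$$f_1+\dots+f_L>1-c/4.\tag{18}$$
Apply (9) at $i$, and repeatedly expand the terms belonging to agents other than $i$. For $t\ge LK$ this gives
$$z_{i,t}\ge c\,\phi(z_{i,t-K})+\sum_{k=1}^Lf_k\,z_{i,t-kK}.\tag{19}$$
Since $f_1=P_{ii}$, the right side is nondecreasing in each of its variables.

Choose an agent $j_0$ with positive prior on $\theta^*$ and a route $\gamma_0$, of length $t_0$, from $j_0$ to $i$. Put
$$\eta=\tfrac12a^{LK}a(\gamma_0)\,x_{j_0,0}\in(0,\tfrac12].$$
Because $z_t\ge A^tx_0$, we have $z_{i,t}\ge\eta$ for $t_0\le t<t_0+LK$. Also $\phi(\eta)\ge\eta/4$. Induction using (18) and (19) now gives
$$z_{i,t}\ge\eta\qquad\text{for all }t\ge t_0.\tag{20}$$

*Step 2: The cumulative error.* Iterate (8), keeping the error terms of agent $i$ only:
$$1\ge z_{i,t}\ge\frac a4\sum_{k<t}u_{t-1-k}\,z_{i,k}^{3/2}\,\mathbb E[e_{i,k}].$$
Sum over $1\le t\le2T$. For each $k<T$, the coefficients $u_{t-1-k}$ add up to at least $G_i(T)$. Using (20) for $k\ge t_0$, and $e_{i,k}\le2$ for $k<t_0$, we obtain
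$$\sum_{k<T}\mathbb E[e_{i,k}]\le\Big(\frac{8}{a\eta^{3/2}}+2t_0\Big)\frac{T}{G_i(T)}.$$

*Step 3: The beliefs.* Let $b=c\eta\le P_{ii}/2$. The map $\mathcal Tw=Pw-b\mathbf 1_iw^2$ preserves order and sends $[0,1]^{\mathcal N}$ into itself. By (9) and (20),
$$\mathbf 1-z_{t+K}\le\mathcal T(\mathbf 1-z_t)\qquad(t\ge t_0).$$
With $w_n=\mathcal T^n\mathbf 1$, it follows that $\mathbf 1-z_t\le w_n$ whenever $t\ge t_0+nK$. The sequence $w_n$ is nonincreasing, because $\mathcal T\mathbf 1\le\mathbf 1$. Hence
$$0\le w_n(i)=1-b\sum_{k<n}(P^{n-1-k})_{ii}\,w_k(i)^2\le1-bH_n\,w_n(i)^2 .$$
For $T\ge t_0+K$, take $n=\lfloor(T-t_0)/K\rfloor$. Then
$$\mathbb E[1-x_{i,T}]\le1-z_{i,T}\le(bH_n)^{-1/2},$$
and (17) gives $G_i(T)\le(Ka^{-K}+t_0+2K)H_n$. For smaller $T$, we have $G_i(T)\le t_0+K$. This proves (12). Example 1 gives (13), which completes (c).

*Step 4: Almost sure convergence.* If $A$ is positive recurrent, then $T/G_j(T)$ is bounded for each $j$, and (12) gives $\sum_t\mathbb E[e_{j,t}]<\infty$. Given $\theta\notin\Theta^*$, choose $j$ with $\kappa_j(\theta)>0$. Lemma 1(b) shows that $\sum_t\mathbb E[\mu_{j,t}(\theta)^2]<\infty$. By (2), the same holds with any agent $i$ in place of $j$. So all agents learn almost surely, and their forecasts are eventually correct by (5).

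If $A$ is not positive recurrent, then in Example 1 we have $e_{i,t}>q^2$ infinitely often, almost surely. This proves (a).

*Step 5: Convergence in probability and on average.* If $A$ is transient, (13) keeps $T^{-1}\sum_{t<T}\mathbb E[e_{i,t}]$ bounded away from zero in Example 1. By bounded convergence, the forecasts there are neither eventually correct in probability nor correct on average.

If $A$ is recurrent, (12) gives learning in probability, and (5) gives eventually correct forecasts in probability. It remains to prove correctness on average.

Consider the routes of positive length from $i$ to $i$ that have no intermediate visit to $i$. By recurrence, their total weight is $1$. Let $\Gamma$ be a finite family of them that contains the single pause $(i,i)$, and let $W$ be its total weight. Write $|\gamma|$ for the length of $\gamma$. Expanding (3) backward until the first visit to $i$ gives, for large $t$,
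$$x_{i,t}\ge\sum_{\gamma\in\Gamma}a(\gamma)R_{t-|\gamma|}(\gamma)\,x_{i,t-|\gamma|}.$$
For $t$ beyond some $t_1$, all these terms are positive. Concavity of the logarithm then yields
$$\sum_{\gamma\in\Gamma}a(\gamma)\log R_{t-|\gamma|}(\gamma)\le-W\log W+\sum_{\gamma\in\Gamma}a(\gamma)\log\frac{x_{i,t}}{x_{i,t-|\gamma|}}.$$
Sum over $t_1<t\le T$. The last term telescopes, and its sum is bounded above uniformly in $T$ because $x_{i,t}\le1$.

For each fixed $j$, Lemma 1(a) and the strong law for bounded martingale differences give, almost surely,
$$\sum_{t<T}\log R_{j,t+1}\ge\sum_{t<T}e_{j,t}-o(T).$$
Apply this to each of the finitely many pauses in $\Gamma$, and keep only the errors contributed by the route $(i,i)$. We find that
$$a\,\limsup_{T\to\infty}\frac1T\sum_{t<T}e_{i,t}\le-W\log W\qquad\text{almost surely}.$$
Letting $W\uparrow1$ along a sequence of families completes (b). ■

The constant in (12) depends on only a finite part of the society. This gives bounds for finite networks that are uniform in their size.

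*Corollary 1:* Let $A$ be recurrent, and fix an agent $i$ and an environment with $\Theta^*=\{\theta^*\}$. There are a finite set $B\ni i$ and a constant $C$ with the following property. Take any network and environment with the same $\Theta$ and $\theta^*$, whose agents include $B$, and in which the weights within $B$ and the signal structures and priors on $B$ are unchanged. Then (12) holds there with this $C$ and that network's own $G_i$.

*Proof:* The left side of (18) is the total weight of a set of routes, so finitely many of them already have weight above $1-c/4$. Let $B$ contain these routes, the route $\gamma_0$, and the routes chosen in Definition 3 for $I=\{i\}$. In the new society we still have $\Theta^*=\{\theta^*\}$. Inequalities (9), (18), and (20) hold there with the same $K,c,L,t_0,\eta$. Steps 2 and 3 use nothing else. ■

For example, let each site of $\mathbb Z^d$, $d\in\{1,2\}$, put weight $1/(2d+1)$ on itself and on each neighbor. Fix an environment with $\Theta^*=\{\theta^*\}$. Cut out a large interval or square of $n$ agents centered at $i$, and close it into a ring or torus. The standard estimate $(A^t)_{ii}\asymp(1+t)^{-d/2}+1/n$ then gives, for $T\ge2$,
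$$\sum_{t<T}\mathbb E[e_{i,t}]\le\begin{cases}C\min\{\sqrt T,\ n\},&d=1,\\ C\min\{T/\log T,\ n\},&d=2,\end{cases}$$
with $C$ independent of $n$ and $T$. Example 1 attains both orders.

## V. Beyond Recurrence: Information Aggregation

The failure in Example 1 occurs with a single informed agent. A transient society may do better when information is available near many of its members. We now determine exactly when it does.

*Definition 4:* A *barrier* for $I\subseteq\mathcal N$ is a function $h:\mathcal N\to(0,1]$, not identically $1$, such that for some $\epsilon\in(0,1)$,
$$Ah\le h\ \text{ everywhere},\qquad Ah\le(1-\epsilon)h\ \text{ on }I\cap\{h<1\}.$$

A barrier is a profile of beliefs in the truth that averaging erodes at least as fast as weak signals can rebuild it. Its existence depends only on $A$ and $I$.

*Theorem 2:* Let $A$ be a strongly connected network with positive self-confidences, and let $I$ be a nonempty set of agents with $\inf_{i\in I}a_{ii}>0$. The following are equivalent.

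(i) There is no barrier for $I$.

(ii) In every environment that is uniformly informative on $I$, all agents learn in probability.

(iii) In every such environment, all forecasts are eventually correct in probability.

*Proof:* By (5), (ii) implies (iii).

*(iii) implies (i).* Suppose that $h$ is a barrier with constant $\epsilon$. Take $\Theta=\{\theta^*,\theta'\}$ and priors $x_0=h$. Give agents outside $I$ uninformative signals. Give agents in $I$ binary signals with
$$\ell_i(1|\theta^*)=\tfrac12+\sigma,\qquad\ell_i(1|\theta')=\tfrac12,$$
where $0<\sigma\le\frac14$ and $8\sigma^2\le\epsilon$. This environment is uniformly informative on $I$, with $j=i$ in Definition 3.

By (14), $\mathbb E_t[R_{i,t+1}]\le1+\epsilon$ for $i\in I$. Hence $\mathbb E[x_{t+1}]\le(1+\epsilon\mathbf 1_I)A\,\mathbb E[x_t]$. Since also $x_{t+1}\le1$, induction gives $\mathbb E[x_t]\le h$ for all $t$.

Choose $j$ with $h(j)<1$. Then $\mathbb E[\mu_{j,t}(\theta')]\ge1-h(j)$ for all $t$. For any $i\in I$, inequality (2) shows that $\mathbb E[\mu_{i,t}(\theta')]$ does not tend to zero. As $e_{i,t}=2\sigma^2\mu_{i,t}(\theta')^2$, (iii) fails.

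*(i) implies (ii).* Take $\alpha,K,P,c$ from Lemma 2(b). We first restate (i) in terms of $P$.

*Claim.* Let $f:\mathcal N\to(0,\infty)$, $\beta>0$, and $c'\in(0,1)$. Suppose that $Pf\le f$ everywhere and that $Pf\le(1-c')f$ on $I\cap\{f<\beta\}$. Then $F=\sum_{k<K}A^kf$ is finite and satisfies $F\ge\beta$ everywhere.

Indeed, $a_{ii}^{K-k}(A^kf)(i)\le(Pf)(i)\le f(i)$, so $f(i)\le F(i)\le Ka_{ii}^{-K}f(i)$. Also $F-AF=f-Pf\ge0$. Thus $h=\min\{1,F/\beta\}$ satisfies $Ah\le h$. If $i\in I$ and $h(i)<1$, then $f(i)<\beta$, and
$$(Ah)(i)\le\frac{F(i)-c'f(i)}{\beta}\le\Big(1-\frac{c'\alpha^K}{K}\Big)h(i).$$
Since there is no barrier, $h\equiv1$. This proves the claim.

Now let $g(i)=\liminf_{t}z_{i,t}$. Fatou's lemma, (8), (9), and the monotonicity in Lemma 2(b) give
$$g\ge Ag,\qquad g\ge Pg+c\mathbf 1_I\phi(g).\tag{21}$$

*Step 1: $g$ is positive.* Let $Q=P+\frac c4\operatorname{diag}(\mathbf 1_I)$. Suppose that every finite principal submatrix $Q_B$ has spectral radius less than $1$. Take finite sets $B_n\uparrow\mathcal N$ that contain a fixed agent $o$. Let $f_n$ be $\sum_{k\ge0}Q_{B_n}^k\mathbf 1_o$, extended by zero and normalized so that $f_n(o)=1$. Then $Qf_n\le f_n$ on $B_n$.

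In particular, $f_n(i)\ge P_{ij}f_n(j)$ for $i\in B_n$. The matrix $P$ is irreducible, because $A$ is irreducible with positive diagonal. So for each $j$, the values $f_n(j)$ are bounded away from $0$ and $\infty$ for large $n$. Thus $f=\liminf_nf_n$ is positive and finite, and $Qf\le f$ by Fatou's lemma. The claim then applies with $c'=c/4$ and every $\beta$, which is impossible.

Hence some $Q_B$ has spectral radius at least $1$. By the Perron–Frobenius theorem, there is a nonzero $v\ge0$, supported on $B$, with $Qv\ge v$. Choose $t_0$ so that $z_t$ is positive on $B$ for $t\ge t_0$. Scale $v$ so that $v\le\frac12$ and $v\le z_t$ for $t_0\le t<t_0+K$. Since
$$Pv+c\mathbf 1_I\phi(v)\ge Qv\ge v,$$
(9) and monotonicity give $z_t\ge v$ for all $t\ge t_0$. So $g\not\equiv0$. Irreducibility and $g\ge Ag$ now give $g>0$ everywhere.

*Step 2: $g\equiv1$.* Suppose that $\eta:=\inf g<1$, and put $f=g-\eta$. By (21),
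$$Af\le f,\qquad f-Pf\ge c\mathbf 1_I\phi(g).$$
If $f\equiv0$, then $g$ is a constant in $(0,1)$, contradicting the second inequality. So $f>0$ everywhere, by irreducibility.

Let $\beta=(1-\eta)/2$. Where $f<\beta$, we have $1-g>\beta$ and therefore $\phi(g)\ge\beta^2f$. The claim, with $c'=c\beta^2$, gives $F\ge\beta$. But $Af\le f$ implies $F\le Kf$, and $\inf f=0$. This contradiction shows that $g\equiv1$. Since $\mathbb E[x_{i,t}]\ge z_{i,t}$, all agents learn in probability. ■

The criterion simplifies in homogeneous societies. Call $A$ *transitive* if any agent can be mapped to any other by a permutation that preserves the weights. The *spectral radius* $\rho(A)=\limsup_t((A^t)_{ij})^{1/t}$ of an irreducible $A$ does not depend on $i$ and $j$ [21].

*Corollary 2:* Let $A$ be a transitive network whose positive entries are bounded away from zero. All agents learn in probability in every environment that is uniformly informative on $\mathcal N$ if and only if $\rho(A)=1$. If each vertex of a Cayley graph of a finitely generated group puts equal weights on itself and its neighbors, this holds if and only if the group is amenable.

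*Proof:* Suppose that $\rho(A)<\lambda<1$, and fix an agent $o$. The function $f(i)=\sum_t\lambda^{-t}(A^t)_{io}$ is positive and finite, and $Af\le\lambda f$. So $\min\{1,f/(2f(o))\}$ is a barrier for $\mathcal N$.

Conversely, let $h$ be a barrier for $\mathcal N$, and let $\delta_0>0$ bound the positive weights from below. Each $i$ with $h(i)<1$ has a neighbor $j$ with $h(j)\le(1-\epsilon)h(i)$, so $\inf h=0$. Also $h(j)\le h(i)/\delta_0$ whenever $a_{ij}>0$. Given $t$, choose $i$ with $h(i)<\delta_0^t$. The walk from $i$ remains in $\{h<1\}$ for $t$ steps, and hence
$$(A^t)_{ii}\,h(i)\le(A^th)(i)\le(1-\epsilon)^th(i).$$
By transitivity, $(A^t)_{ii}$ does not depend on $i$. Thus $\rho(A)\le1-\epsilon$, and Theorem 2 gives the first assertion.

The second follows from Kesten's theorem [22], [21, Cor. 12.5]: a symmetric irreducible random walk on a finitely generated group has spectral radius $1$ exactly when the group is amenable. ■

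With equal weights and uniformly available information, one agent who considers the truth possible is therefore enough on every lattice $\mathbb Z^d$. On a regular tree of degree at least three, learning can fail even when every agent has informative signals and a positive prior on the truth.

## VI. Conclusions

Under the remaining hypotheses of [1], we have determined the finite or countable networks in which linear averaging guarantees correct forecasts. The almost sure guarantee is equivalent to positive recurrence, and the guarantees in probability and on average are equivalent to recurrence. The cumulative squared error has sharp order $T/G_i(T)$. When information is uniformly available near a set of agents whose self-confidences are bounded below, the guarantee in probability is equivalent to the absence of a barrier.

The necessity statements concern guarantees over classes of environments, and a particular environment may behave better. We do not claim that the belief bound in (12) is sharp, since exponential rates are known for a fixed finite network [4]. Two questions remain open here: which individual environments give almost sure convergence in a null recurrent network, and when the convergence in Theorem 2 is almost sure.
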